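# EXACT ASYMPTOTIC RISK FOR THE MEAN FUNCTION OF A COMPOUND CYCLIC POISSON PROCESS WITH UNKNOWN PERIOD AND NO SMOOTHNESS ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean function of a compound cyclic Poisson process is estimated at a fixed time from one realization on $[0,n]$. The period is unknown, the periodic intensity function need only be locally integrable, and the marks are i.i.d. with finite variance. An estimator is constructed which has bias $o(n^{-1/2})$, variance $V/n+o(1/n)$ with an explicit $V$, and a normal limit. For every non-constant intensity function, $V$ is the local asymptotic minimax risk, and it equals the known-period constant whenever the Fisher information is infinite. Over all models with a period in a given compact interval, bounded global intensity, and bounded mean and variance of the marks, the minimax mean squared error is of order $(\log n)/n$. Its exact constant is determined.

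*2020 Mathematics Subject Classification:* 62M09, 62G20, 62C20, 60G55.

*Keywords and phrases:* compound Poisson process, cyclic intensity function, unknown period, mean function, bias, variance, minimax risk.

## 1. Introduction

Let $N$ be a Poisson process on $[0,\infty)$ whose intensity function $\lambda$ is locally integrable and satisfies

$$\lambda(s+\tau)=\lambda(s),\qquad s\ge 0, \tag{1.1}$$

for some $\tau>0$. Both $\lambda$ and $\tau$ are unknown. Functions that agree almost everywhere are identified. For non-constant $\lambda$, $\tau$ means the smallest period unless we say otherwise. Put $N(s)=N([0,s])$ and $\Lambda(s)=\int_0^s\lambda(x)dx$. The global intensity $\theta=\Lambda(\tau)/\tau$ is taken to be positive.

The associated compound cyclic Poisson process is

$$Y(t)=\sum_{i=1}^{N(t)}X_i, \tag{1.2}$$

where the marks $X_i$ are independent of $N$ and i.i.d. with unknown law $F$, mean $\mu$ and variance $\sigma^2<\infty$. We call the pair $(\lambda,F)$ a *model*. The data are the points of $N$ in $[0,n]$ and their marks. Throughout, $t>0$ is fixed, and the quantity to be estimated is

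$$\psi(t)=\mathbf EY(t)=\mu\Lambda(t).$$

Write $k_{t,\tau}=\lfloor t/\tau\rfloor$ and $t_r=t-k_{t,\tau}\tau$. For known $\tau$, Ruhiyat, Mangku and Purnaba [15] estimated $\psi(t)$ consistently. Mangku, Ruhiyat and Purnaba [14] studied the bias of a modified estimator and gave its variance as $V_0/n+O(n^{-2})$, where

$$V_0=\mu^2\tau\big(k_{t,\tau}^2\theta\tau+(1+2k_{t,\tau})\Lambda(t_r)\big)+\frac{\sigma^2\Lambda(t)^2}{\theta}. \tag{1.3}$$

A linear trend was added in [18]. First and second order efficient estimation of $\Lambda$ is treated in [13] and [3]. In all of these works the period is given.

Estimators of the period of a Poisson process were studied in [1], [8] and [17], and kernel estimation of $\lambda$ with an estimated period in [9]. In periodic regression, estimating the period leaves the first order behaviour of nonparametric curve estimators unchanged [7]. For smooth signals in Gaussian white noise, the period can be estimated efficiently at rate $n^{-3/2}$; see [6], and see [16] for the confounding of period and phase on $[0,n]$. This rate alone does not settle our problem. An error $n^{-3/2}$ in the period moves the last counting intervals by about $n^{-1/2}$, and $\Lambda(t+n^{-1/2})-\Lambda(t)$ can tend to zero arbitrarily slowly when $\lambda$ is only locally integrable.

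We remove the knowledge of $\tau$ from [14] without adding any condition on $\lambda$. We obtain the leading term of the variance, with remainder $o(1/n)$, and prove that it is locally optimal at every non-constant $\lambda$. We then find the exact asymptotic minimax risk over a class which bounds only the period, $\theta$, $\mu$ and $\sigma$. There the unknown period costs a factor $\log n$. To our knowledge, these results are new.

Section 2 defines the estimators and states three theorems. Five lemmas are established in Section 3, and Section 4 derives the theorems from them.

## 2. The Estimators and Results

All definitions are meant for large $n$. As in [14], $\hat\mu_n$ is the average of the observed marks, and $\hat\mu_n=0$ if $N(n)=0$. If a statistic $L$ depends only on $N$ and vanishes when $N(n)=0$, then conditioning on $N$ gives, with $0/0=0$,

$$\mathbf E(L\hat\mu_n)=\mu\mathbf EL,\qquad \mathbf E(L\hat\mu_n-\psi(t))^2=\mu^2\mathbf E(L-\Lambda(t))^2+\sigma^2\mathbf E\frac{L^2}{N(n)}. \tag{2.1}$$

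In particular, the known-period estimator of [14] is exactly unbiased, so the exponentially small term in Theorem 1 of that paper should be deleted. We construct $L$ in three steps.

**Step 1: candidate periods.** Put $J(\nu,y)=\int_{(y,y+n/2]}e^{i\nu(s-y)}N(ds)$. Let $\mathcal P_n$ be the set of $p\in[1/n,n/4)$ for which

$$\max_{0\le j<n/(2p)}\ \max_{|\nu|\le n}|J(\nu,jp)-J(\nu,0)|<5\sqrt n\log n, \tag{2.2}$$

where $j$ is an integer and $\nu$ is real. Define

$$\hat\tau=\inf\mathcal P_n,\qquad \mathcal I_n=[\hat\tau,\hat\tau+n^{-5/4}],\qquad \hat m=\Big\lfloor\frac{n-t}{\hat\tau+n^{-5/4}}\Big\rfloor .$$

**Step 2: counts based on two periods.** Let $U(y)=N((y,y+t])$ and

$$K_m(p,q)=\frac{2}{(m+1)(m+2)}\sum_{j,k\ge0,\ j+k\le m}\big(U(jp)+U(kq)-U(jp+kq)\big).$$

This statistic is symmetric in $p,q$, and it is unbiased for $\Lambda(t)$ as soon as one of $p,q$ is a period. For a symmetric $K$ with finitely many values and a set $\mathcal I$ containing $\tau$,

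$$\min_{p\in\mathcal I}K(p,\tau)\le\min_{q\in\mathcal I}\max_{p\in\mathcal I}K(p,q)\le\max_{p\in\mathcal I}K(p,\tau). \tag{2.3}$$

Pairwise linear estimators on unions of convex parameter sets were used by Cai and Low [2], and their min-max aggregation appears in Juditsky and Nemirovski [11]. The symmetric double averaging is akin to that of Goldenshluger and Lepski [5].

**Step 3: variance reduction.** Let $d=\lceil\log n\rceil$ and

$$\mathbf e(x)=\big(1,\sqrt2\cos2\pi x,\sqrt2\sin2\pi x,\dots,\sqrt2\cos2\pi dx,\sqrt2\sin2\pi dx\big)^T .$$

The 1-periodic function $g_p(x)=p\sum_{k\in\mathbf Z}\mathbf 1_{(0,t/p]}(x-k)$ satisfies

$$\int_0^1g_p(x)h(x)dx=\int_0^th(s/p)ds \tag{2.4}$$

for locally integrable 1-periodic $h$. Write its Fejér mean of degree $d$ as $\gamma(p)^T\mathbf e$. Put

$$\hat G=\frac{\mathrm{Id}}d+\frac1n\int_0^n(\mathbf e\mathbf e^T)(s/\hat\tau)N(ds),\qquad \hat u=\frac1n\int_0^n\mathbf e'(s/\hat\tau)N(ds),$$

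$$\hat\beta=\gamma(\hat\tau)-\frac{\hat u^T\gamma(\hat\tau)}{\hat u^T\hat G^{-1}\hat u}\hat G^{-1}\hat u,\qquad B_n=\frac1n\int_0^n\Big(3-\frac{6s}n\Big)\hat\beta^T\mathbf e(s/\hat\tau)N(ds). \tag{2.5}$$

If $n^{-1/2}\le\hat\tau<\infty$ and $\hat u\ne0$, let $\hat\Lambda_n$ be the point of $[-N(n),N(n)]$ nearest to

$$\min_{q\in\mathcal I_n}\max_{p\in\mathcal I_n}K_{\hat m}(p,q)-B_n .$$

Otherwise let $\hat\Lambda_n=tN(n)/n$. Our first estimator is

$$\hat\psi_n(t)=\hat\Lambda_n\hat\mu_n .$$

It uses no prior bounds on the period.

For non-constant $\lambda$, define the Fisher information by $I=\frac4\tau\int_0^\tau((\sqrt\lambda)'(s))^2ds$ if $\sqrt\lambda$ has a locally absolutely continuous version on $[0,\infty)$, and by $I=\infty$ otherwise. When $I<\infty$ we use the continuous version of $\lambda$. Put

$$V=V_0+3\mu^2\Gamma,\qquad \Gamma=\begin{cases}(\lambda(t)-\lambda(0))^2/I,&I<\infty,\\ 0,&I=\infty.\end{cases} \tag{2.6}$$

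For constant $\lambda$, put $V=t^2\theta(\mu^2+\sigma^2)$.

**Theorem 1** (Asymptotic bias, variance and distribution)**.** *Let $\lambda$ be locally integrable and periodic with $\theta>0$, and let $Y$ be as in* (1.2)*. Then, as $n\to\infty$,*

$$\mathbf E\hat\psi_n(t)=\psi(t)+o(n^{-1/2}),\qquad Var(\hat\psi_n(t))=\frac Vn+o\Big(\frac1n\Big),$$

*and $\sqrt n(\hat\psi_n(t)-\psi(t))$ converges in distribution to $\mathcal N(0,V)$.*

Given a model with non-constant $\lambda$, let $\mathcal U(\delta)$ consist of the models $(\lambda_1,F_1)$ with non-constant $\lambda_1$ and

$$|\tau_1-\tau|+\int_0^1|\lambda_1(\tau_1x)-\lambda(\tau x)|dx+|\mu_1-\mu|+|\sigma_1-\sigma|<\delta. \tag{2.7}$$

Under a supremum over models, $\mathbf E$ and $\psi$ refer to the running model. An infimum over $T$ extends over all estimators.

**Theorem 2** (Local minimax risk)**.** *Under the assumptions of Theorem* 1*, if $\lambda$ is not constant, then*

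$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_T\sup_{\mathcal U(\delta)}n\mathbf E(T-\psi(t))^2=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\mathcal U(\delta)}n\mathbf E(\hat\psi_n(t)-\psi(t))^2=V .$$

Thus an unknown period has no first order cost exactly when $\mu\Gamma=0$. This includes every $\lambda$ without a continuous version. By contrast, $V/V_0=1+6/\pi^2$ for $\lambda(s)=1+\cos2\pi s$, $t=1/2$ and $X_i=1$.

For the global result, fix $0<a<b$, $\theta_0>0$, $\mu_0>0$ and $\sigma_0\ge0$. Let $\mathcal M$ be the class of all models in which $\lambda$ has some period in $[a,b]$, $\theta\le\theta_0$, $|\mu|\le\mu_0$ and $\sigma\le\sigma_0$. With $\{x\}$ the fractional part of $x$, put

$$v(p)=p^2\{t/p\}(1-\{t/p\}),\qquad v^*=\max_{a\le p\le b}v(p)>0 .$$

Let $\eta=1/\log\log n$, $n_1=(1-\eta)(n-t)$, $n_2=\eta(n-t)$ and $m_r(p)=\lfloor n_r/p\rfloor$. Define

$$A(p)=\frac1{m_1(p)}\sum_{0\le j<m_1(p)}U(jp),\qquad A_{rs}(p,q)=\frac{1}{m_r(p)m_s(q)}\sum_{0\le j<m_r(p)}\ \sum_{0\le k<m_s(q)}U(jp+kq),$$

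$$K^*(p,q)=A(p)+A(q)-A_{12}(p,q)-A_{21}(p,q)+A_{22}(p,q).$$

The statistic $K^*$ is symmetric and uses only points in $[0,n]$. Let $\mathcal S_n$ be the part of $[a,b]$ covered by those intervals $[i/n,(i+1)/n)$, $i\in\mathbf Z$, which meet $\mathcal P_n$. Put

$$M_n=\min_{q\in\mathcal S_n}\max_{p\in\mathcal S_n}K^*(p,q),\qquad \rho_n=n^{-1/2}(\log n)^{1/4},$$

with $M_n=0$ if $\mathcal S_n$ is empty. Let $\Lambda_n^*$ be the point of $[M_n-\rho_n,M_n+\rho_n]$ nearest to $\hat\Lambda_n$. Our second estimator is $\psi_n^*(t)=\Lambda_n^*\hat\mu_n$. It uses $a$ and $b$, but not $\theta_0$, $\mu_0$ or $\sigma_0$.

**Theorem 3** (Global minimax risk)**.** *For the class $\mathcal M$ above,*

$$\lim_{n\to\infty}\frac n{\log n}\inf_T\sup_{\mathcal M}\mathbf E(T-\psi(t))^2=\lim_{n\to\infty}\frac n{\log n}\sup_{\mathcal M}\mathbf E(\psi_n^*(t)-\psi(t))^2=2\mu_0^2\theta_0v^* .$$

*Moreover, at each fixed model in $\mathcal M$ with non-constant $\lambda$, the conclusions of Theorem* 1 *hold for $\psi_n^*(t)$.*

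If a period in $[a,b]$ is given, (2.1) shows that the estimator of [14] has risk $O(1/n)$ uniformly on $\mathcal M$. The logarithm is therefore due to the unknown period.

Both estimators are measurable. The left side of (2.2) is right-continuous in $p$, so rational $p$ determine $\hat\tau$ and $\mathcal S_n$. For a given number of data points, each min-max is a semi-algebraic function of these points and the interval end points.

## 3. Some Technical Lemmas

We write $\bar N(ds)=N(ds)-\lambda(s)ds$, and a bar over a linear statistic means that its expectation has been subtracted. The $L^r(\mathbf P)$ norm is $\|\cdot\|_r$. Positive constants $c,C$ may change from line to line, and $\tilde O$ is an $O$-bound up to a fixed power of $\log n$.

To prove Theorems 1 and 2 together, we use the following setting, which includes a fixed model with non-constant intensity.

**(S)** The model may depend on $n$, and converges in the distance (2.7) to a model with non-constant intensity. Quantities of the limit model carry the subscript $\infty$.

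For 1-periodic functions put $\langle f,h\rangle=\int_0^1f(x)h(x)\lambda(\tau x)dx$ and $\|f\|_\lambda^2=\langle f,f\rangle$. Let $g=g_\tau$. On $(0,1]$ it equals $\tau k_{t,\tau}+\tau\mathbf 1_{(0,t_r/\tau]}$, so

$$V_0=\mu^2\|g\|_\lambda^2+\sigma^2\Lambda(t)^2/\theta. \tag{3.1}$$

For a fixed polynomial $w$ and a 1-periodic $\chi$, summation over periods gives

$$\frac1n\int_0^nw(s/n)\chi(s/\tau)\lambda(s)ds=\langle\chi,1\rangle\int_0^1w(x)dx+O\Big(\frac{\langle|\chi|,1\rangle}n\Big). \tag{3.2}$$

Consider a monotone family of sets $S_x$, with $x$ in a bounded interval, each a union of a fixed finite number of intervals whose end points are affine in $x$. Let $f$ be real and deterministic, with $|f|\le c$ and $\int_{S_x}f^2\lambda\le v$ for all $x$. We then say that $\sup_x|\int_{S_x}f\,d\bar N|$ is *of type $(v,c)$*. The first lemma collects standard maximal inequalities.

**Lemma 1.** *If $Z$ is of type $(v,c)$, then $\mathbf EZ^2\le4v$ and $\mathbf P(Z>\sqrt{2vz}+cz)\le2e^{-z}$ for $z>0$. If $Z_1,\dots,Z_k$ are of type $(v,c)$, then*

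$$\big\|\max_iZ_i\big\|_4\le\sqrt{2v\log2k}+c\log2k+C(\sqrt v+c).$$

**Proof.** As $S_x$ grows, the integrals form a martingale with independent increments and variance at most $v$. By the exponential formula for Poisson integrals, their log-Laplace transforms at $\pm r$ are at most $vr^2/(2(1-cr))$ for $0<r<1/c$. Doob's inequalities, with the optimal $r$, give the first two claims. For the third, use a union bound with $z+\log2k$ in place of $z$ and integrate the tail. Lemma 1 is proved.

Let $E_n$ be the event

$$\sup_{|\nu|\le n}\ \sup_{0\le y\le n}\Big|\int_{(0,y]}e^{i\nu s}\bar N(ds)\Big|\le\sqrt n\log n .$$

**Lemma 2.** (a) *Uniformly over models with $\Lambda(n)\le Cn$, we have $\mathbf P(E_n^c)=O(n^{-r})$ for every $r$. On $E_n$, every period of $\lambda$ in $[1/n,n/4)$ belongs to $\mathcal P_n$.*

(b) *Under* (S)*, for large $n$ and on $E_n$, each $p\in\mathcal P_n$ is within $Cpn^{-3/2}\log n$ of a positive multiple of $\tau$. In particular,*

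$$0\le\tau-\hat\tau\le Cn^{-3/2}\log n .$$

**Proof.** (a) Apply Lemma 1 to the real and imaginary parts for each $\nu\in n^{-2}\mathbf Z\cap[-n,n]$. Outside an event of probability $O(n^3e^{-c\log^2n})$, all their suprema over $y$ are at most $\frac13\sqrt n\log n$. The case $\nu=0$ then gives $N(n)\le Cn$. The derivative of the integral in $\nu$ is therefore $O(n^2)$, and $E_n$ holds for large $n$.

On $E_n$ we have $|J-\mathbf EJ|\le2\sqrt n\log n$. If $p$ is a period, then $\mathbf EJ(\nu,jp)=\mathbf EJ(\nu,0)$, and (2.2) follows.

(b) Let $c_l=\int_0^1e^{2\pi ilx}\lambda(\tau x)dx$. Since $\tau_\infty$ is a smallest period, there is a finite set $\mathcal L$ of positive integers, with greatest common divisor 1, such that $c_{l,\infty}\ne0$ for $l\in\mathcal L$. For large $n$ these $|c_l|$ are bounded away from zero. Uniformly in $y$,

$$\mathbf EJ(2\pi l/\tau,y)=\tfrac n2c_le^{-2\pi ily/\tau}+O(1).$$

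On $E_n$, for $p\in\mathcal P_n$, it follows that $|e^{2\pi iljp/\tau}-1|\le Cn^{-1/2}\log n$ for $l\in\mathcal L$ and $0\le j<n/(2p)$. Writing 1 as an integer combination of $\mathcal L$, we get

$$\operatorname{dist}(jp,\tau\mathbf Z)\le\varepsilon:=Cn^{-1/2}\log n,\qquad 0\le j<n/(2p).$$

In particular $p=k\tau+\delta$ with an integer $k\ge0$ and $|\delta|\le\varepsilon$. Since $2\varepsilon<\tau/2$ for large $n$, induction on $j$ gives $j|\delta|\le\varepsilon$ throughout this range. The largest $j$ is at least $n/(4p)$, so $|\delta|\le4\varepsilon p/n$. This also excludes $k=0$. The bound for $\hat\tau$ follows because $\tau\in\mathcal P_n$. Lemma 2 is proved.

Next let $G=d^{-1}\mathrm{Id}+\int_0^1(\mathbf e\mathbf e^T)(x)\lambda(\tau x)dx$ and $u=\int_0^1\mathbf e'(x)\lambda(\tau x)dx$. Define $\beta$ by (2.5) with $\tau,G,u$ in place of their estimates, and put $h_n=\beta^T\mathbf e$.

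**Lemma 3.** *Under* (S)*, $\limsup_n\|g-h_n\|_\lambda^2\le\Gamma_\infty$. For a fixed model with non-constant $\lambda$, $\|g-h_n\|_\lambda^2\to\Gamma$.*

**Proof.** For trigonometric polynomials $h$ put $Dh=\langle h',1\rangle$. These polynomials are dense for $\|\cdot\|_\lambda$. We first show, for a fixed model, that

$$\inf\{\|g-h\|_\lambda^2:Dh=0\}=\Gamma. \tag{3.3}$$

The argument uses a periodic form of Huber's characterization of finite Fisher information [10].

Suppose $I<\infty$. Put $\ell(x)=(\lambda'/\lambda)(\tau x)$, with $\ell=0$ where $\lambda$ vanishes. Then

$$Dh=-\tau\langle h,\ell\rangle,\qquad\|\ell\|_\lambda^2=I,\qquad\langle g,\ell\rangle=\lambda(t)-\lambda(0), \tag{3.4}$$

by integration by parts and (2.4). The closure of $\ker D$ is the orthogonal complement of $\ell$, which proves (3.3).

Conversely, suppose $D$ is bounded for $\|\cdot\|_\lambda$. Then $Dh=-\tau\langle h,\ell\rangle$ for some $\ell$ of finite norm. Comparison of Fourier coefficients shows that $\lambda$ is locally absolutely continuous with $\lambda'(s)=\ell(s/\tau)\lambda(s)$. As $\varepsilon\downarrow0$, the derivative of $\sqrt{\lambda+\varepsilon}$ converges locally in $L^2$ to $\frac12\ell(s/\tau)\sqrt{\lambda(s)}$. Hence $I<\infty$.

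Thus, if $I=\infty$, there are polynomials $f_k$ with $Df_k=1$ and $\|f_k\|_\lambda\to0$. Every polynomial $h$ is the limit of $h-(Dh)f_k\in\ker D$. So $\ker D$ is dense, and (3.3) holds again.

Now assume (S). By construction, $h_n$ is the orthogonal projection of $g^{(d)}=\gamma(\tau)^T\mathbf e$ onto the polynomials of degree at most $d$ in $\ker D$, for the norm given by

$$\|f\|_{(d)}^2=\|f\|_\lambda^2+d^{-1}\int_0^1f^2 .$$

Fix polynomials $h$ and $f$ with $D_\infty h=0$ and $D_\infty f=1$. The polynomials $h^{(n)}=h-(Dh/Df)f$ lie in $\ker D$ and converge uniformly to $h$. For large $n$,

$$\|g-h_n\|_\lambda\le\|g-g^{(d)}\|_\lambda+\|g^{(d)}-h^{(n)}\|_{(d)} .$$

The functions $g$ and $g^{(d)}$ are uniformly bounded and converge to $g_\infty$ in $L^2[0,1]$, while $\lambda(\tau\,\cdot)$ converges in $L^1[0,1]$. The right side therefore tends to $\|g_\infty-h\|_{\lambda_\infty}$. Taking the infimum over $h$ gives the first claim. For a fixed model, (3.3) also gives $\|g-h_n\|_\lambda^2\ge\Gamma$. Lemma 3 is proved.

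**Lemma 4.** *Assume* (S)*, and let $\varphi_n(s)=g(s/\tau)+(3-6s/n)(g-h_n)(s/\tau)$. Then $\sup_{[0,n]}|\varphi_n|=\tilde O(1)$ and*

$$\Big\|\hat\Lambda_n-\Lambda(t)-\frac1n\int_0^n\varphi_n\,d\bar N\Big\|_2=o(n^{-1/2}). \tag{3.5}$$

**Proof.** *The min-max term.* Let $m_0=\lfloor(n-t)/\tau\rfloor$. By Lemma 2, on $E_n$ and for large $n$,

$$\tau\in\mathcal I_n\subset[\tau-n^{-5/4},\tau+n^{-5/4}],\qquad\hat m\in\{m_0-1,m_0\}.$$

Fix either of these two deterministic values $m$. Since $\mathbf EK_m(p,\tau)=\Lambda(t)$ for all $p$, the difference $K_m(\tau+\delta,\tau)-K_m(\tau,\tau)$ equals $2/((m+1)(m+2))$ times

$$\sum_{j=0}^m(m-j+1)\big(\bar U(j\tau+j\delta)-\bar U(j\tau)\big)-\sum_{j=0}^m\sum_{l=j}^m\big(\bar U(l\tau+j\delta)-\bar U(l\tau)\big).$$

Let $\omega_n=\sup_y\big(\Lambda(y+mn^{-5/4})-\Lambda(y)\big)$. The functions $\lambda(\tau\,\cdot)$ are uniformly integrable on $[0,1]$, so $\omega_n\to0$.

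Treat separately the two signs of $\delta$ and the two end points of the counting intervals. For $|\delta|\le n^{-5/4}$, the intervals swept out in the first sum are disjoint, grow with $|\delta|$, and each have mean count at most $\omega_n$. The same holds in each inner sum over $l$. Hence the supremum over $\delta$ of the modulus of the first sum is bounded by a sum of four variables of type $(Cn^3\omega_n,Cn)$. For each inner sum the corresponding type is $(Cn\omega_n,1)$. Lemma 1 and Minkowski's inequality give

$$\Big\|\sup_{|\delta|\le n^{-5/4}}|K_m(\tau+\delta,\tau)-K_m(\tau,\tau)|\Big\|_2\le C\sqrt{\omega_n/n}. \tag{3.6}$$

Collecting terms on the diagonal,

$$K_m(\tau,\tau)=\sum_{l=0}^m\frac{4m-6l+2}{(m+1)(m+2)}U(l\tau).$$

This is an integral against $N$. Its integrand is $n^{-1}(4-6s/n)g(s/\tau)+O(n^{-2})$ on $[C,n-C]$, and is $O(1/n)$ on the rest of $[0,n]$. Consequently

$$\Big\|K_m(\tau,\tau)-\Lambda(t)-\frac1n\int_0^n\Big(4-\frac{6s}n\Big)g(s/\tau)\bar N(ds)\Big\|_2=O(1/n). \tag{3.7}$$

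*The term $B_n$.* We work on $E_n$, where $N(n)=\theta n+\tilde O(\sqrt n)$. By Lemma 2,

$$s/\hat\tau=s/\tau+\xi_ns/n,\qquad\xi_n=\tilde O(n^{-1/2}).$$

Let $w$ be a fixed polynomial and $\chi$ an entry of $\mathbf e$, $\mathbf e'$ or $\mathbf e\mathbf e^T$. The definition of $E_n$ and integration by parts give

$$\frac1n\int_0^nw(s/n)\chi(s/\tau)\bar N(ds)=\tilde O(n^{-1/2}). \tag{3.8}$$

By (3.2), (3.8) and (2.4), the differences $\hat G-G$, $\hat u-u$ and $\gamma(\hat\tau)-\gamma(\tau)$ are all $\tilde O(n^{-1/2})$. The eigenvalues of $G$ and $\hat G$ lie in $[1/d,Cd]$. Also $|u|\ge c$, because $\lambda_\infty$ is not constant. Therefore $u^TG^{-1}u\ge c/d$, $\hat u\ne0$, and

$$\beta=\tilde O(1),\qquad\hat\beta-\beta=\tilde O(n^{-1/2}).$$

This proves the bound on $\varphi_n$. Since $\int_0^1(3-6x)dx=0$ and $\int_0^1x(3-6x)dx=-\frac12$, Taylor's formula with (3.2) and (3.8) yields

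$$\frac1n\int_0^n\Big(3-\frac{6s}n\Big)\mathbf e(s/\hat\tau)N(ds)=\frac1n\int_0^n\Big(3-\frac{6s}n\Big)\mathbf e(s/\tau)\bar N(ds)-\frac{\xi_n}2u+\tilde O(1/n).$$

This vector is $\tilde O(n^{-1/2})$, and $\beta^Tu=0$. Hence

$$B_n=\frac1n\int_0^n\Big(3-\frac{6s}n\Big)h_n(s/\tau)\bar N(ds)+\tilde O(1/n). \tag{3.9}$$

*Conclusion.* On $E_n$ we have $|K_{\hat m}|\le CN(n)/n$ on $\mathcal I_n^2$, and $B_n=o(1)$, so the truncation in $\hat\Lambda_n$ is inactive for large $n$. There the remainder in (3.5) is controlled by (2.3), (3.6), (3.7) and (3.9). The contribution of $E_n^c$ is negligible by $|\hat\Lambda_n|\le N(n)$, Lemma 2(a) and the Cauchy-Schwarz inequality. Lemma 4 is proved.

**Lemma 5.** *Let $\tau\in[a,b]$ be any period of $\lambda$, let $\theta\le\theta_0$, and put $R(p)=K^*(p,\tau)-\Lambda(t)$. Uniformly in such $\lambda$ and $\tau$,*

$$\Big\|\sup_{a\le p\le b}|R(p)|\Big\|_4^2\le(2\theta_0v^*+o(1))\frac{\log n}n. \tag{3.10}$$

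*Also, uniformly over deterministic intervals $\mathcal J\subset[a,b]$ of length at most $4/n$,*

$$\Big\|\sup_{p\in\mathcal J}|R(p)|\Big\|_4=O\Big(\frac{\log\log n}{\sqrt n}\Big). \tag{3.11}$$

**Proof.** *Reduction to one average.* Periodicity gives $\mathbf EA(\tau)=\Lambda(t)$, $\mathbf EA_{12}(p,\tau)=\mathbf EA(p)$ and $\mathbf EA_{21}(p,\tau)=\mathbf EA_{22}(p,\tau)$. Thus

$$R(p)=\bar A(p)+\bar A(\tau)-\bar A_{12}(p,\tau)-\bar A_{21}(p,\tau)+\bar A_{22}(p,\tau). \tag{3.12}$$

Let $l_n=\lceil n/\tau\rceil$ and $W(x,l)=\sum_{0\le k<l}\bar N((k\tau,k\tau+x])$. Let $W^*$ be the supremum of $|W|$ over $0\le x\le\tau$ and $l\le l_n$. The sequence $\sup_x|W(x,l)|$ is a submartingale in $l$, and $W(x,l_n)$ is a martingale in $x$. Two applications of Doob's inequality give $\|W^*\|_4\le C\sqrt n$.

Cut $(y,y+t]$ at the multiples of $\tau$. This writes any sum $\sum_{0\le k<m}\bar U(y+k\tau)$ whose intervals lie in $[0,n]$ as a signed sum of at most $4(t/a+2)$ values of $W$. Each of the last four terms in (3.12) is therefore at most $CW^*/(\eta n)$ in modulus. With $Z(p)=n\bar A(p)-t\bar N([0,n])$, we obtain

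$$\Big\|\sup_{a\le p\le b}|R(p)-Z(p)/n|\Big\|_4\le\frac C{\eta\sqrt n}. \tag{3.13}$$

*The variance of $Z(p)$.* We have $Z(p)=\int_0^n\zeta_p\,d\bar N$ with $|\zeta_p|\le C$. On $(t,m_1(p)p]$ the integrand is $\zeta_p(s)=g_p(s/p)-t+O(\eta)$. The rest of $[0,n]$ has mean count $O(\eta n)$. Hence

$$Var(Z(p))\le\int_0^\tau\lambda(x)\sum_{0\le k<l_n}\Big(g_p\Big(\frac{x+k\tau}p\Big)-t\Big)^2dx+C\eta n. \tag{3.14}$$

The function $(g_p-t)^2$ is constant on each of two complementary arcs of the circle, and its integral is $v(p)$.

The Erdős-Turán inequality [12, Chapter 2, Theorem 2.5] states that, for points $x_0,\dots,x_{l-1}$ modulo 1 and any integer $H\ge1$, the proportion of points in an arc differs from its length by at most

$$\frac CH+C\sum_{h=1}^H\frac1{hl}\Big|\sum_{k<l}e^{2\pi ihx_k}\Big|.$$

Take $H=\lceil\log n\rceil$. Call $p$ *resonant* if $\operatorname{dist}(h\tau/p,\mathbf Z)\le H^2/n$ for some integer $1\le h\le H$. For non-resonant $p$ and $x_k=(x+k\tau)/p$, each of these geometric sums is $O(n/H^2)$. So (3.14) gives, uniformly over non-resonant $p$,

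$$Var(Z(p))\le n(\theta_0v^*+o(1)). \tag{3.15}$$

For each $h$, only $O(H)$ integers can be near $h\tau/p$. The resonant $p$ are thus covered by $O(H^2)$ intervals of length $O(H^2/n)$.

*Discretization.* The function $m_1(p)$ equals $m$ on $(n_1/(m+1),n_1/m]$. There are $O(n)$ such intervals meeting $[a,b]$, each of length comparable to $1/n$. As $p$ runs through one of them, the points $jp$, $j<m$, sweep out disjoint intervals in $[0,n-t]$. The continuous non-decreasing function

$$p\mapsto\sum_{j<m}\big(\Lambda(jp)+\Lambda(jp+t)\big)$$

therefore increases there by at most $2\Lambda(n)\le Cn$. Cut the part of each interval lying in $[a,b]$ into at most $H$ cells, on each of which this increase is at most $Cn/H$. Represent each cell by its right end point $p_i$, which we include in the cell. There are $O(nH)$ cells, and an interval of length $x/n$ meets at most $C(1+x)H$ of them.

For $p$ in the cell of $p_i$,

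$$Z(p_i)-Z(p)=\frac nm\sum_{j<m}\Big(\bar N((jp+t,jp_i+t])-\bar N((jp,jp_i])\Big).$$

The supremum of its modulus over the cell is bounded by a sum of two variables of type $(Cn/H,C)$. Lemma 1 now gives three bounds in $L^4(\mathbf P)$:

- The largest oscillation $|Z(p)-Z(p_i)|$ over all cells is $O(\sqrt n)$.
- By (3.15), the maximum of $|Z(p_i)|$ over non-resonant $p_i$ is at most $((2\theta_0v^*+o(1))n\log n)^{1/2}$.
- The maximum of $|Z(p_i)|$ over any $O(H^5)$ given representatives is $O(\sqrt{n\log H})$, since each is of type $(Cn,C)$.

The last bound covers the resonant representatives, and also the representatives of the cells meeting $\mathcal J$. Together with (3.13), these bounds give (3.10) and (3.11). Lemma 5 is proved.

## 4. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** First assume (S). Since $\int_0^1(3-6x)dx=0$ and $\int_0^1(3-6x)^2dx=3$, Lemma 4 and (3.2) give

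$$\mathbf E\hat\Lambda_n=\Lambda(t)+o(n^{-1/2}),\qquad n\mathbf E(\hat\Lambda_n-\Lambda(t))^2=\|g\|_\lambda^2+3\|g-h_n\|_\lambda^2+o(1).$$

Here we used that $\|g-h_n\|_\lambda$ is bounded, by Lemma 3. On $E_n$ we have $N(n)/n=\theta+o(1)$, and everywhere $\hat\Lambda_n^2/N(n)\le N(n)$. Hence $n\mathbf E(\hat\Lambda_n^2/N(n))=\Lambda(t)^2/\theta+o(1)$. By (2.1) and (3.1), the bias of $\hat\psi_n(t)$ is $o(n^{-1/2})$ and

$$n\mathbf E(\hat\psi_n(t)-\psi(t))^2=V_0+3\mu^2\|g-h_n\|_\lambda^2+o(1). \tag{4.1}$$

For a fixed model with non-constant $\lambda$, Lemma 3 now gives the variance formula.

For the limit law, note that $\sup|\varphi_n|=o(\sqrt n)$. Expanding the characteristic function of the Poisson integral in (3.5) shows that $\sqrt n(\hat\Lambda_n-\Lambda(t))$ converges to $\mathcal N(0,\|g\|_\lambda^2+3\Gamma)$. By the central limit theorem, the conditional law of $\sqrt n(\hat\mu_n-\mu)$ given $N$ converges in probability to $\mathcal N(0,\sigma^2/\theta)$. The two variables thus converge jointly to independent limits. The assertion follows from

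$$\hat\psi_n(t)-\psi(t)=\mu(\hat\Lambda_n-\Lambda(t))+\hat\Lambda_n(\hat\mu_n-\mu).$$

If $\lambda$ is constant, Lemma 2(a) gives $\hat\tau=1/n$ on $E_n$, so that $\hat\Lambda_n=tN(n)/n$ there. Then (3.5) holds with $\varphi_n\equiv t$, and the same argument gives $V=t^2\theta(\mu^2+\sigma^2)$. Theorem 1 is proved.

**Proof of Theorem 2.** By (4.1) and Lemma 3, the upper limit of the normalized risk of $\hat\psi_n(t)$ is at most $V$ along every sequence of models converging to the given one. A diagonal argument shows that the second expression in the theorem is at most $V$. It remains to bound the first from below, and we may assume $V>0$.

We use the van Trees inequality [4, Theorem 4] with the prior density $c^{-1}\cos^2(\pi z/(2c))$ on $(-c,c)$. It applies to a dominated family that is differentiable in quadratic mean with bounded information $i(z)$, and to a target $\psi_z$ that is continuously differentiable on $[-c,c]$. With $\Pi$ denoting the prior, every estimator $T$ satisfies

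$$\sup_{|z|<c}\mathbf E_z(T-\psi_z)^2\ge\frac{\big(\int\partial_z\psi_z\,d\Pi\big)^2}{\pi^2/c^2+\int i(z)\,d\Pi}. \tag{4.2}$$

Choose a trigonometric polynomial $\alpha$, a bounded function $\kappa$ with $\int\kappa\,dF=0$, and a real number $\xi$. If $I=\infty$, take $\xi=0$ and omit all terms containing $\xi$ below. With $r_z=1+\xi zn^{-3/2}$, define

$$\lambda_z(s)=\lambda(r_zs)\Big(1+\frac{z\alpha(r_zs/\tau)}{\sqrt n}\Big),\qquad F_z(dx)=\Big(1+\frac{z\kappa(x)}{\sqrt n}\Big)F(dx).$$

For large $n$ and $|z|\le c$, the Fourier coefficients indexed by the set $\mathcal L$ in the proof of Lemma 2 remain non-zero. So $\tau/r_z$ is the smallest period of $\lambda_z$, and these models belong to $\mathcal U(\delta)$ for any fixed $\delta$.

The marked points form a Poisson process with intensity $f_z^2$, $f_z\ge0$, relative to $ds\,F(dx)$ on $[0,n]\times\mathbf R$. The map $z\mapsto f_z$ is continuously differentiable into $L^2$. For $\xi\ne0$ this uses $I<\infty$. Relative to the Poisson process with intensity 1, the square root of the likelihood is $e^{(n-\|f_z\|^2)/2}\prod f_z$, where the product runs over the marked points. It is a smooth function of $f_z\in L^2$, and the Hellinger affinity of two such laws is $\exp(-\|f_z-f_{z'}\|^2/2)$. The family is therefore differentiable in quadratic mean, with $i(z)=4\|\partial_zf_z\|^2$.

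With $\ell$ as in (3.4) and $y=r_zs/\tau$, differentiation gives

$$2\sqrt n\,\partial_zf_z(s,x)=\sqrt{\lambda(r_zs)}\Big(\alpha(y)+\xi\frac sn\ell(y)+\kappa(x)+O\Big(\frac{1+|\xi\ell(y)|}{\sqrt n}\Big)\Big).$$

By (3.2) and (2.4), uniformly in $|z|\le c$,

$$i(z)\to\Big\|\alpha+\frac\xi2\ell\Big\|_\lambda^2+\frac{\xi^2I}{12}+\theta\int\kappa^2dF,$$

$$\sqrt n\,\partial_z\psi_z(t)\to\mu\langle g,\alpha\rangle+\Lambda(t)\int x\kappa(x)F(dx).$$

If $I<\infty$, take $\xi=-6\mu\langle g,\ell\rangle/I$. In both cases, let $\alpha$ approach $\mu g-\xi\ell/2$ in $\|\cdot\|_\lambda$, and let $\kappa$ approach $\Lambda(t)(x-\mu)/\theta$ in $L^2(F)$. By (3.1) and (3.4), both limits displayed above approach $V$. In (4.2), multiplied by $n$, let first $n\to\infty$, then $c\to\infty$, and finally pass to these limits in $\alpha$ and $\kappa$. The resulting lower bound is $V^2/V=V$. Theorem 2 is proved.

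**Proof of Theorem 3.** *Upper bound.* Take a model in $\mathcal M$ and one of its periods $\tau\in[a,b]$. On $E_n$ we have $\tau\in\mathcal S_n$, so (2.3) gives

$$|M_n-\Lambda(t)|\le\sup_{p\in\mathcal S_n}|R(p)|. \tag{4.3}$$

On every outcome $|M_n|\le CN(n)/(\eta n)$, since a point lies in at most $t/a+1$ of the intervals $(y+kq,y+kq+t]$, $k\ge0$. Also $|\Lambda_n^*-M_n|\le\rho_n$, and $\Lambda_n^*=0$ when $N(n)=0$. By (3.10) and Lemma 2(a), uniformly on $\mathcal M$,

$$\mathbf E(\Lambda_n^*-\Lambda(t))^2\le(2\theta_0v^*+o(1))\frac{\log n}n,\qquad\mathbf E\frac{(\Lambda_n^*)^2}{N(n)}\le2\rho_n^2+\frac C{\eta^2n}=o\Big(\frac{\log n}n\Big).$$

The upper bound follows from (2.1).

*Lower bound.* We use the truncated second moment method familiar from signal detection. Fix $0<c<\sqrt{v^*}$ and $0<\varepsilon<1/2$. The function $v$ is continuous, and $g_p-t$ has mean zero and squared $L^2[0,1]$ norm $v(p)$. By (2.4), there are a real trigonometric polynomial $\phi$, of some degree $k$, and a non-degenerate interval $\mathcal J\subset[a,b]$ such that

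$$\int_0^1\phi=0,\qquad\int_0^1\phi^2=1,\qquad\int_0^t\phi(s/p)ds\ge c\quad(p\in\mathcal J).$$

Shrink $\mathcal J$ so that the ratio of its end points is less than $1+1/k$. Let $\mathcal R$ be the set of integers $r$ with $n/r\in\mathcal J$. Its cardinality is of order $n$. The products $lr$, for $1\le l\le k$ and $r\in\mathcal R$, are all distinct. The functions $\phi_r(s)=\phi(rs/n)$ are therefore orthogonal on $[0,n]$, with integral zero and squared norm $n$.

Take all marks equal to $\mu_0$, and put

$$\lambda_r^\pm=\theta_0(1\pm\alpha_n\phi_r),\qquad\alpha_n=\Big(\frac{2(1-2\varepsilon)\log n}{\theta_0n}\Big)^{1/2}.$$

For large $n$ these models belong to $\mathcal M$, and their mean functions satisfy

$$\pm(\psi_r^\pm(t)-\mu_0\theta_0t)\ge\Delta_n:=\mu_0\theta_0\alpha_nc. \tag{4.4}$$

Fix a sign. Let $L_r$ be the likelihood ratio relative to the constant intensity $\theta_0$, and let $\mathbf E_0$ be expectation under that intensity. For $r\ne r'$,

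$$\mathbf E_0L_rL_{r'}=\exp\Big(\theta_0\alpha_n^2\int_0^n\phi_r\phi_{r'}\Big)=1 .$$

Under $\lambda_r^\pm$, uniformly in $r$, the variable $\log L_r$ has variance $O(\log n)$ and mean

$$\theta_0\int_0^n(1\pm\alpha_n\phi_r)\log(1\pm\alpha_n\phi_r)=(1-2\varepsilon)\log n+o(1).$$

Let $L'$ be the average over $r\in\mathcal R$ of $L_r\mathbf 1\{L_r\le n^{1-\varepsilon}\}$. Chebyshev's inequality under each $\lambda_r^\pm$ gives $\mathbf E_0L'\to1$. Moreover,

$$\mathbf E_0(L')^2\le1+n^{1-\varepsilon}/|\mathcal R|\to1 .$$

Thus $L'\to1$ in $L^2$. The untruncated averages $L^+$ and $L^-$ for the two signs therefore satisfy $\mathbf E_0\min(L^+,L^-)\to1$.

For an estimator $T$, put $T'=T-\mu_0\theta_0t$. By (4.4) and convexity, its maximal risk is at least

$$\tfrac12\mathbf E_0\big(L^+(\Delta_n-T')_+^2+L^-(\Delta_n+T')_+^2\big)\ge\Delta_n^2\,\mathbf E_0\min(L^+,L^-).$$

Here $\Delta_n^2=2(1-2\varepsilon)c^2\mu_0^2\theta_0(\log n)/n$. Letting $n\to\infty$, and then $\varepsilon\downarrow0$ and $c\uparrow\sqrt{v^*}$, proves the lower bound.

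*A fixed model.* Let $\lambda$ be non-constant. By Lemma 2(b), on $E_n$ every point of $\mathcal S_n$ is within $2/n$ of one of finitely many multiples of the smallest period. Hence (4.3), (3.11) and Lemma 2(a) give

$$\|M_n-\Lambda(t)\|_4=O(n^{-1/2}\log\log n).$$

By the definition of $\Lambda_n^*$,

$$|\Lambda_n^*-\hat\Lambda_n|\le\big(|\hat\Lambda_n-\Lambda(t)|-\rho_n/2\big)_++\big(|M_n-\Lambda(t)|-\rho_n/2\big)_+ .$$

In the proof of Theorem 1 we saw that $\sqrt n(\hat\Lambda_n-\Lambda(t))$ converges in law together with its second moment. Its square is thus uniformly integrable. Since $\sqrt n\rho_n\to\infty$, the first term has second moment $o(1/n)$. The second term has second moment at most

$$\frac4{\rho_n^2}\mathbf E(M_n-\Lambda(t))^4=O\Big(\frac{(\log\log n)^4}{n\sqrt{\log n}}\Big)=o(1/n).$$

Conditioning on $N$, we conclude that

$$\mathbf E(\psi_n^*(t)-\hat\psi_n(t))^2\le(\mu^2+\sigma^2)\mathbf E(\Lambda_n^*-\hat\Lambda_n)^2=o(1/n).$$

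All three conclusions of Theorem 1 therefore carry over to $\psi_n^*(t)$. Theorem 3 is proved.

## References

[1] E. Belitser, P. Serra and H. van Zanten, Estimating the period of a cyclic non-homogeneous Poisson process, Scand. J. Statist. 40 (2013), 204-218.

[2] T. T. Cai and M. G. Low, Minimax estimation of linear functionals over nonconvex parameter spaces, Ann. Statist. 32 (2004), 552-576.

[3] S. Gasparyan, Second order asymptotic efficiency for a Poisson process, arXiv:2006.13516.

[4] E. Gassiat and G. Stoltz, The van Trees inequality in the spirit of Hájek and Le Cam, arXiv:2402.06431.

[5] A. Goldenshluger and O. Lepski, Universal pointwise selection rule in multivariate function estimation, Bernoulli 14 (2008), 1150-1190.

[6] G. K. Golubev, Estimating the period of a signal of unknown shape corrupted by white noise, Problems Inform. Transmission 24 (1988), 288-299.

[7] P. Hall, J. Reimann and J. Rice, Nonparametric estimation of a periodic function, Biometrika 87 (2000), 545-557.

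[8] R. Helmers and I W. Mangku, On estimating the period of a cyclic Poisson process, IMS Lecture Notes Monogr. Ser. 42 (2003), 345-356.

[9] R. Helmers, I W. Mangku and R. Zitikis, Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process, J. Multivariate Anal. 92 (2005), 1-23.

[10] P. J. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964), 73-101.

[11] A. Juditsky and A. Nemirovski, Near-optimal recovery of linear and N-convex functions on unions of convex sets, arXiv:1804.00355.

[12] L. Kuipers and H. Niederreiter, Uniform Distribution of Sequences, Wiley, New York, 1974.

[13] Yu. A. Kutoyants, Statistical Inference for Spatial Poisson Processes, Lecture Notes in Statistics 134, Springer, New York, 1998.

[14] I W. Mangku, Ruhiyat and I G. P. Purnaba, Statistical properties of an estimator for the mean function of a compound cyclic Poisson process, Far East J. Math. Sci. (FJMS) 82(2) (2013), 227-237.

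[15] Ruhiyat, I W. Mangku and I G. P. Purnaba, Consistent estimation of the mean function of a compound cyclic Poisson process, Far East J. Math. Sci. (FJMS) 77(2) (2013), 183-194.

[16] P. Serra, A semi-parametric Bernstein-von Mises theorem at rate $n^{-3/2}$ for frequency estimation, arXiv:2611.00821.

[17] D. Vere-Jones, On the estimation of frequency in point-process data, J. Appl. Probab. 19A (1982), 383-394.

[18] B. A. Wibowo, I W. Mangku and Siswadi, Statistical properties of an estimator for the mean function of a compound cyclic Poisson process in the presence of linear trend, Arab J. Math. Sci. 23 (2017), 173-185.
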